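# A Short Proof of the Cost-Benefit Guarantee for Submodular Optimization with Routing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized cost-benefit (GCB) algorithm maximizes a nonnegative monotone submodular function under a monotone cost, such as the length of a route, that can only be computed approximately. Zhang and Vorobeychik (2016) proved a bi-criterion guarantee for the case where the cost and its approximation are both $\alpha$-submodular, with $0<\alpha\le 1$: GCB obtains a fraction $\frac12(1-e^{-1})$ of the optimum for a reduced budget. We give a short, self-contained proof, consisting of one telescoping estimate for the cost and one averaging argument over the run. It needs no recurrence and no exponential bound. Under the same assumptions, it gives the better ratio $1/3$ against a comparison budget that is at least as large.

## Introduction

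Greedy algorithms for submodular maximization are well understood when the constraint counts elements (Nemhauser, Wolsey, and Fisher 1978) or adds up their prices (Khuller, Moss, and Naor 1999). A sensing robot or a traveling salesperson faces a different kind of cost. The price of a stop depends on the other stops, and the cheapest route is hard to compute. Zhang and Vorobeychik (2016) introduced GCB for such problems. When the true and approximate costs are both $\alpha$-submodular, their main theorem compares its output with the optimum for a reduced budget.

Their proof uses five lemmas. Three of them bound a sum of singleton costs, by way of three notions of curvature and a double count. The other two derive and solve a recurrence for the greedy value. The resulting product is then optimized to give the factor $1-e^{-1}$.

We show that it is enough to look at one well-chosen iteration. Suppose that the budget is $B$, the empty set is free, and GCB returns value $M$. Stop the run when it first rejects an element of the comparison set, and count that element as bought. The run has then spent more than $B$ and gained at most $2M$. So in some iteration the best available benefit per unit cost was at most $2M/B$. In that iteration, the comparison elements that GCB misses have total marginal cost at most $B$, so they add at most $2M$ in value. The comparison set is therefore worth at most $3M$.

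Our contributions, for $\alpha$-submodular true and approximate costs, are:

1. a direct bound on the sum of singleton costs, which replaces three lemmas and improves a factor $\alpha^2$ in the comparison budget to $\alpha$;
2. a proof of the GCB guarantee without a recurrence, with ratio $1/3$ in place of $\frac12(1-e^{-1})\approx 0.316$;
3. an extension of that proof to monotone objectives that are only approximately submodular.

## Related Work

For additive costs, the ratio $\frac12(1-e^{-1})$ is due to Khuller, Moss, and Naor (1999) for coverage functions, and to Krause and Guestrin (2005) for monotone submodular functions. We borrow from the former the device of cutting the run at the first rejected optimal element. Better constants are known in the additive case: $0.357$ (Wolsey 1982), $0.405$ (Tang et al. 2021), and $0.427$ (Feldman, Nutov, and Shoham 2020). Baliga, Xie, and Byju (2026) determine the exact ratio, about $0.42944$, by a computer-assisted proof.

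Using a linear estimate in place of the greedy recurrence is also a known idea for additive costs. It appears in work on non-monotone objectives (Gupta et al. 2010; Amanatidis et al. 2020). It also appears in the short proof by Feldman, Nutov, and Shoham (2020) of the ratio $1/2$ for a different algorithm, due to Yaroslavtsev, Zhou, and Avdiukhin (2020). Our averaging step belongs to this family, and we claim no novelty for the constant $1/3$ under additive costs.

For submodular costs, Iyer and Bilmes (2013) obtained bi-criterion guarantees that depend on curvature. The curvature inequality inside our Lemma 1 is due to Iyer, Jegelka, and Bilmes (2013) when $\alpha=1$. Zhang and Vorobeychik extended it to $\alpha$-submodular costs, a notion they credit to Alkalay-Houlihan and Vetta (2014).

The closest work is the analysis of Zhang and Vorobeychik and its extension to non-submodular objectives by Qian et al. (2017); see also Roostapour et al. (2020). To our knowledge, the existing proofs of this guarantee all go through the recurrence. Our proofs do not rely on any of the results cited here.

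## Problem Statement

Let $V$ be a set of $n$ elements. For a set function $g$, write $g(x)=g(\{x\})$ and $g(x|S)=g(S\cup x)-g(S)$.

**Definition 1.** A function $f$ is *submodular* if $f(x|S)\ge f(x|T)$ whenever $S\subseteq T\subseteq V$ and $x\notin T$.

We are given a monotone submodular objective $f:2^V\to\mathbb R_{\ge0}$, a monotone cost $c:2^V\to\mathbb R_{\ge0}$, and a budget $B>0$. The problem is

$$\max\{f(S)\mid c(S)\le B\}.$$

The algorithm sees the cost only through a *$\psi(n)$-approximation* $\hat c$. This means that $c(S)\le\hat c(S)\le\psi(n)c(S)$ for all $S$, where $\psi(n)\ge1$.

## Generalized Cost-Benefit Algorithm

We analyze the algorithm of Zhang and Vorobeychik without change.

> **Algorithm 1: GCB.**
>
> 1. Let $A$ be a singleton of largest value subject to $\hat c(A)\le B$, or $\emptyset$ if there is none.
> 2. Set $G:=\emptyset$ and $V':=V$.
> 3. While $V'\ne\emptyset$:
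>    - select $x\in V'$ maximizing $f(x|G)/\hat c(x|G)$, and remove it from $V'$;
>    - if $\hat c(G\cup x)\le B$, *accept* $x$ by adding it to $G$; otherwise *reject* it.
> 4. Return whichever of $A$ and $G$ has the larger value.

Ties may be broken arbitrarily, and a ratio with zero denominator may be given any value.

## Theoretical Analysis

We use the same parameters as the original theorem.

**Definition 2.** For $0<\alpha\le1$, a function $g$ is *$\alpha$-submodular* if $g(x|S)\ge\alpha\, g(x|T)$ whenever $S\subseteq T$, $x\notin T$, and $g(x|T)>0$.

For monotone $g$, the inequality also holds trivially when $g(x|T)=0$. Zhang and Vorobeychik take $\alpha$ to be the minimum of the ratios $g(x|S)/g(x|T)$. They too need $\alpha>0$, since their proof divides by it.

**Definition 3.** The *total curvature* of $c$ and the *largest feasible size* are

$$k_c=1-\min_{x:\,c(x)>0}\frac{c(x|V\setminus x)}{c(x)},\qquad K_c=\max\{|S| : c(S)\le B\}.$$

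As in the original statement, we take $k_c$ to be defined and $K_c\ge1$.

Put $\gamma=\alpha(1-k_c)\ge0$. If $c$ is $\alpha$-submodular, the two definitions give

$$c(x|S)\ \ge\ \alpha\,c(x|V\setminus x)\ \ge\ \gamma\,c(x)\qquad\text{for all } x\notin S. \tag{1}$$

Taking $S=\emptyset$ and $c(x)>0$ shows that $\gamma\le1$. Our comparison budget is

$$\tilde B=\frac{\alpha B}{\psi(n)}\cdot\frac{1+\gamma(K_c-1)}{K_c}\ \le\ \frac{B}{\psi(n)}. \tag{2}$$

This budget is small enough that a set within it can be paid for one element at a time.

**Lemma 1.** *Let $c$ be monotone and $\alpha$-submodular, and let $\hat c$ be a $\psi(n)$-approximation of $c$. If $c(\tilde X)\le\tilde B$, then*

$$\sum_{y\in\tilde X}\hat c(y)\le\alpha B.$$

*Proof.* Assume $\tilde X\neq\emptyset$. Let $s$ be the sum and $m$ the maximum of the costs $c(y)$ for $y\in\tilde X$. Since $c(\tilde X)\le B$, we have $|\tilde X|\le K_c$, and so $m\ge s/K_c$.

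Build $\tilde X$ starting from a singleton of cost $m$. By (1), each further element $y$ adds at least $\gamma c(y)$. Hence

$$c(\tilde X)\ \ge\ m+\gamma(s-m)\ =\ \gamma s+(1-\gamma)m\ \ge\ \frac{1+\gamma(K_c-1)}{K_c}\,s.$$

Comparing with (2) gives $\psi(n)s\le\alpha B$, and $\hat c(y)\le\psi(n)c(y)$ completes the proof. $\square$

**Theorem 1.** *Let $f$ be nonnegative, monotone and submodular. Let $c$ be a nonnegative, monotone, $\alpha$-submodular cost, and let $\hat c$ be an $\alpha$-submodular $\psi(n)$-approximation of $c$, where $0<\alpha\le 1$. If $\tilde X$ is any set with $c(\tilde X)\le\tilde B$, then the output $X$ of GCB satisfies $c(X)\le B$ and*

$$f(X)\ge\tfrac13 f(\tilde X).$$

*In particular, $f(X)\ge\frac12(1-e^{-1})f(\tilde X)$ when $\tilde X$ is an optimal solution of*

$$\max\Big\{f(S)\ \Big|\ c(S)\le\alpha\,\frac{B\,(1+\alpha^2(K_c-1)(1-k_c))}{\psi(n)K_c}\Big\}. \tag{3}$$

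The last assertion is the main theorem of Zhang and Vorobeychik.

*Proof.* By (2), $\hat c(\emptyset)\le\psi(n)c(\tilde X)\le B$. So $A$ and every set held by the loop have approximate cost at most $B$, which gives $c(X)\le B$.

Let $M=f(X)$, let $G$ be the final greedy set, and let $R=\tilde X\setminus G$. If $R$ is empty, then $f(\tilde X)\le f(G)\le M$ and we are done. Otherwise, let $x_1,\dots,x_{t-1}$ be the elements accepted, in order, before the first rejection of an element of $R$, and call that rejected element $x_t$. Write $G_i=\{x_1,\dots,x_i\}$, with $G_0=\emptyset$.

*Some iteration has a small ratio.* Since $x_t$ was rejected, $\hat c(G_t)>B$. By Lemma 1, $\hat c(x_t)\le B$, so $f(x_t)\le f(A)\le M$. Submodularity then gives

$$f(G_t)\le f(G_{t-1})+f(x_t)\le 2M. \tag{4}$$

Let $\rho\ge0$ be the smallest of the ratios $f(x_i|G_{i-1})/\hat c(x_i|G_{i-1})$, $1\le i\le t$, that have a positive denominator. There is such a ratio because $\hat c(G_t)>\hat c(\emptyset)$. For every $i\le t$ we have $\rho\,\hat c(x_i|G_{i-1})\le f(x_i|G_{i-1})$, trivially so when the marginal cost is not positive. Summing over $i$,

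$$\rho\,\big(B-\hat c(\emptyset)\big)\ \le\ \rho\,\big(\hat c(G_t)-\hat c(\emptyset)\big)\ \le\ f(G_t)-f(\emptyset)\ \le\ 2M. \tag{5}$$

*That iteration bounds the value of $R$.* Let $S=G_{i-1}$ be the set held in an iteration attaining $\rho$, and let $y\in R$. By the choice of $x_t$, the element $y$ is still a candidate in that iteration. It is rejected, then or later, while the loop holds some $T\supseteq S$. Thus $\hat c(y|T)>0$, and $\alpha$-submodularity gives $0<\hat c(y|S)\le\hat c(y|\emptyset)/\alpha$. By the greedy rule,

$$f(y|S)\ \le\ \rho\,\hat c(y|S)\ \le\ \frac{\rho}{\alpha}\big(\hat c(y)-\hat c(\emptyset)\big).$$

Sum this over $y\in R$. Using Lemma 1, the bound $|R|/\alpha\ge1$, and (5), we obtain

$$\sum_{y\in R}f(y|S)\ \le\ \rho\,\big(B-\hat c(\emptyset)\big)\ \le\ 2M.$$

Now add the elements of $R$ to $G$ one at a time. Since $S\subseteq G$, each $y$ adds at most $f(y|S)$, so

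$$f(\tilde X)\ \le\ f(G\cup R)\ \le\ f(G)+\sum_{y\in R}f(y|S)\ \le\ 3M. \tag{6}$$

Finally, the budget in (3) is $\tilde B$ with $\gamma$ replaced by $\alpha\gamma\le\gamma$, so it is at most $\tilde B$. Also $\frac13>\frac12(1-e^{-1})$, because $e<3$. $\square$

The original argument tacitly uses three further conditions: $\hat c(\emptyset)=0$, the marginal costs of $\hat c$ are positive, and every singleton satisfies $\hat c(x)\le B$. Theorem 1 needs none of them.

The variants discussed by Zhang and Vorobeychik are also covered. Enlarging $A$ within the budget can only increase the returned value. If the loop instead stops at its first rejection, assume the last two conditions above, as they do, and let $x_t$ be the element that stops it. Then $\hat c(x_t)\le B$ and $\hat c(y|S)>0$ hold by assumption, and the rest of the proof is unchanged.

Submodularity of $f$ was used only in (4) and (6), so it is easy to relax.

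**Corollary 1.** *Keep the hypotheses of Theorem 1, but let $f$ be $\beta$-submodular, with $0<\beta\le1$, instead of submodular. Then*

$$f(X)\ \ge\ \frac{\beta^2}{1+\beta+\beta^2}\,f(\tilde X)\ \ge\ \frac\beta2\,(1-e^{-\beta})\,f(\tilde X).$$

*Proof.* In (4), the element $x_t$ now adds at most $M/\beta$, so $2M$ becomes $(1+1/\beta)M$ throughout. In (6), each $y$ adds at most $f(y|S)/\beta$. Hence $f(\tilde X)\le(1+1/\beta+1/\beta^2)M$, which is the first inequality.

For the second, $k!\ge2^{k-1}$ gives

$$e^\beta\le1+\sum_{k\ge1}\frac{\beta^k}{2^{k-1}}=\frac{2+\beta}{2-\beta}.$$

Therefore $\frac\beta2(1-e^{-\beta})\le\frac{\beta^2}{2+\beta}\le\frac{\beta^2}{1+\beta+\beta^2}$. $\square$

The weaker ratio in Corollary 1 is the one obtained by Qian et al. (2017).

## Conclusion

For $\alpha$-submodular true and approximate costs, the bi-criterion guarantee for GCB follows from two facts. A set within the reduced budget has small total singleton cost, and a run that exceeds its budget while gaining little must contain an iteration in which every candidate has a small ratio. Together they prove the theorem of Zhang and Vorobeychik, with ratio $1/3$ and with $\alpha$ in place of $\alpha^2$ in the comparison budget. We do not claim that this ratio or this budget is the best possible.

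## References

Alkalay-Houlihan, C., and Vetta, A. 2014. False-name bidding and economic efficiency in combinatorial auctions. In *AAAI*, 538–544.

Amanatidis, G.; Fusco, F.; Lazos, P.; Leonardi, S.; and Reiffenhäuser, R. 2020. Fast adaptive non-monotone submodular maximization subject to a knapsack constraint. In *Advances in Neural Information Processing Systems*.

Baliga, K.; Xie, A.; and Byju, A. 2026. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575.

Feldman, M.; Nutov, Z.; and Shoham, E. 2020. Practical budgeted submodular maximization. arXiv:2007.04937.

Gupta, A.; Roth, A.; Schoenebeck, G.; and Talwar, K. 2010. Constrained non-monotone submodular maximization: Offline and secretary algorithms. In *WINE*.

Iyer, R. K., and Bilmes, J. A. 2013. Submodular optimization with submodular cover and submodular knapsack constraints. In *Advances in Neural Information Processing Systems*, 2436–2444.

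Iyer, R. K.; Jegelka, S.; and Bilmes, J. A. 2013. Curvature and optimal algorithms for learning and minimizing submodular functions. In *Advances in Neural Information Processing Systems*, 2742–2750.

Khuller, S.; Moss, A.; and Naor, J. S. 1999. The budgeted maximum coverage problem. *Information Processing Letters* 70(1):39–45.

Krause, A., and Guestrin, C. 2005. A note on the budgeted maximization of submodular functions. Technical report, Carnegie Mellon University.

Nemhauser, G. L.; Wolsey, L. A.; and Fisher, M. L. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14(1):265–294.

Qian, C.; Shi, J.-C.; Yu, Y.; and Tang, K. 2017. On subset selection with general cost constraints. In *IJCAI*, 2613–2619.

Roostapour, V.; Neumann, A.; Neumann, F.; and Friedrich, T. 2020. Pareto optimization for subset selection with dynamic cost constraints. arXiv:1811.07806.

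Tang, J.; Tang, X.; Lim, A.; Han, K.; Li, C.; and Yuan, J. 2021. Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 5(1), Article 8.

Wolsey, L. A. 1982. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Mathematics of Operations Research* 7(3):410–425.

Yaroslavtsev, G.; Zhou, S.; and Avdiukhin, D. 2020. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. In *AISTATS*.

Zhang, H., and Vorobeychik, Y. 2016. Submodular optimization with routing constraints. In *AAAI*. doi:10.1609/aaai.v30i1.10066.
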